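\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\delta_{\mathrm{global}}}
\newcommand{\dl}{\delta_{\mathrm{local}}}
\newcommand{\dc}{\delta_{\mathrm{charge}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}

\title{Elementary proofs of the trade-offs between\\
approximate symmetry and quantum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional quantum code cannot be both nearly error-correcting and nearly $U(1)$-covariant when the physical charge lies in the Kraus span of the noise. Liu and Zhou made this precise in four trade-off theorems, two for isometric encodings and two for arbitrary ones. Their proofs draw on the approximate Knill--Laflamme conditions and on the asymptotic theory of channel estimation. Here we prove all four theorems, in explicit non-asymptotic form, from two short lemmas. The first applies the Cauchy--Schwarz inequality to one pair of unit vectors. The second is a zero--one law for the charge of the codewords. For isometric encodings, a brief further argument gives the optimal leading constant in the bound on global symmetry violation. It is attained asymptotically by quantum Reed--Muller codes.
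\end{abstract}

\section*{Introduction}

Continuous symmetry obstructs quantum error correction (QEC). By the Eastin--Knill theorem, a finite-dimensional code that corrects local errors has no continuous family of transversal logical gates~\cite{EK}. For exactly covariant codes the obstruction has been quantified in several ways: through the charge that leaks to the environment~\cite{Faist}, through quantum clocks~\cite{Woods}, through quantum metrology~\cite{Kubica,ZLJ}, and through relations of Wigner--Araki--Yanase type~\cite{TS,TTK}.

Liu and Zhou~\cite{LZ,LZlong} allowed the symmetry to be approximate as well. Their main results are two trade-offs between the QEC inaccuracy and the global covariance violation, accompanied by two trade-offs for local measures of symmetry. A related trade-off for different measures was given by Dai~\cite{Dai}.

The proofs in Refs.~\cite{LZ,LZlong} follow two separate routes. One combines the approximate Knill--Laflamme conditions~\cite{BO} with a case analysis of a Fourier sum. The other concatenates the code with an ancilla-assisted repetition code and so reduces the noise to a dephasing channel. It then uses the monotonicity of the regularized quantum Fisher information (QFI) of channels, together with the single-letter formula for that quantity~\cite{ZJ}. We know of no shorter proofs in the literature.

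In this work we remove these tools. Everything that the four theorems need to know about noise and recovery is read off from the overlap of two unit vectors (Lemma~\ref{lem:qec}). This replaces both the Knill--Laflamme analysis and the channel estimation theory. The Fourier case analysis is replaced by an average over the group and the connectedness of an interval (Lemma~\ref{lem:sym}). The same lemma leads to a new bound for isometric encodings, which closes the factor of two that Ref.~\cite{LZ} leaves between its bound and its examples.

Several ingredients come from earlier work. The charge fluctuation $\chi$ and its expansion over charge sectors are due to Liu and Zhou. Letting the environment measure the charge is the idea of Faist et al.~\cite{Faist}. Our entangled test state is the one behind the repetition code of Refs.~\cite{ZLJ,LZ}, and our overlap plays the part of their dephasing factor. The operator $D$ in Methods is familiar from purification bounds in metrology~\cite{FI,Kubica}. The Cauchy--Schwarz step is a variant of Janssens' proof of his joint measurement inequality~\cite[Theorem~3]{Janssens}. No result of these papers is used in the proofs.

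\section*{Results}

\subsection*{QEC setting and symmetry measures.}

We use the definitions of Ref.~\cite{LZ}. All systems are finite-dimensional. A code is a channel $\mE$ from a logical system $L$ to a physical system $S$, and the noise is $\mN(\cdot)=\sum_iK_i(\cdot)K_i^\dagger$. The charges $H_L$ and $H_S$ are non-scalar Hermitian operators. They generate the unitaries $U_{L,\theta}=e^{-iH_L\theta}$ and $U_{S,\theta}=e^{-iH_S\theta}$, whose channels are $\mU_{L,\theta}$ and $\mU_{S,\theta}$. We write $\Delta H$ for the largest minus the smallest eigenvalue of $H$.

Throughout we assume the Hamiltonian-in-Kraus-span (HKS) condition: some Hermitian matrix $h$ satisfies $H_S=\sum_{ij}h_{ij}K_i^\dagger K_j$. Minimizing over all such $h$, put
\begin{equation}
\fJ=\min_h\Delta h,\qquad
\fF=4\min_h\Big\|\sum_{ij}(h^2)_{ij}K_i^\dagger K_j-H_S^2\Big\|.
\end{equation}

The purified distance of two states is $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$. For two channels it is maximized over all inputs, which may be entangled with a reference. The QEC inaccuracy and the three measures of symmetry violation are
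\begin{align}
\eps&=\min_{\mR}P(\mR\circ\mN\circ\mE,\id_L),&
\dg&=\sup_{\theta\in\mathbb R}P(\mU_{S,\theta}\circ\mE,\mE\circ\mU_{L,\theta}),\\
\dc&=\Delta\big(H_L-\mE^\dagger(H_S)\big),&
\dl&=\sqrt{F(\mU_{S,\theta}\circ\mE\circ\mU_{L,\theta}^\dagger)}\,\Big|_{\theta=0}.
\end{align}
Here $\mR$ ranges over recovery channels. The QFI $F$ of a family of states at $\theta=0$ is defined by $P(\tau_\theta,\tau_0)^2=F\theta^2/4+o(\theta^2)$. For channels it is again maximized over inputs. As in Ref.~\cite{LZ}, $a\gtrsim b$ means that $a\ge\ell(b)$ for a function with $\ell(b)/b\to1$ as $b\to0^+$.

We use only the following textbook facts. Every channel has a Stinespring isometry. The distance $P$ is a metric, does not increase under channels, and satisfies $\|\rho-\sigma\|_1\le2P(\rho,\sigma)$~\cite{Tom}. For pure states, $F=4(\|\psi'\|^2-|\braket{\psi|\psi'}|^2)$~\cite{BC}.

\subsection*{Global symmetry vs.\ QEC.}

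Theorems~\ref{thm:1}--\ref{thm:4} are numbered as in Ref.~\cite{LZ}. The first two are the main results.

\begin{theorem}\label{thm:1}
Let $\mE$ be isometric and put $g=(\Delta H_L-2\eps\fJ)/\Delta H_S$. Then $\dg^2\ge g(1-g/2)$, and $\dg^2\ge1/2$ if $g\ge1$. In particular, for $g\ge0$,
\begin{equation}
\dg\gtrsim\sqrt{\frac{\Delta H_L-2\eps\fJ}{\Delta H_S}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
For every encoding channel $\mE$,
\begin{equation}
\eps+\dg\ge\sin\Big(\frac12\arctan\frac{\Delta H_L}{\sqrt\fF}\Big),
\end{equation}
where the arctangent is $\pi/2$ if $\fF=0$. In particular, $\eps+\dg\gtrsim\Delta H_L/\sqrt{4\fF}$.
\end{theorem}

We now state the two lemmas and deduce the theorems. The lemmas are proved in Methods.

Let $\ket{0_L}$ and $\ket{1_L}$ be eigenvectors of $H_L$ with the largest eigenvalue $\lambda_0$ and the smallest eigenvalue $\lambda_1$. The charge fluctuation is
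\begin{equation}
\chi=\bra{0_L}\mE^\dagger(H_S)\ket{0_L}-\bra{1_L}\mE^\dagger(H_S)\ket{1_L}.
\end{equation}
Let $A$ be the unitary on $L$ that swaps these two vectors and fixes their orthogonal complement. Add a reference qubit with Pauli operators $\sigma_x,\sigma_y$, and put $\ket\Phi=(\ket{0_L}\ket0+\ket{1_L}\ket1)/\sqrt2$ and $\Phi=\ket\Phi\!\bra\Phi$. Fix a recovery $\mR$ that attains $\eps$, and define
\begin{gather}
\rho_\theta=\big((\mR\circ\mN\circ\mU_{S,\theta}\circ\mE\circ\mU_{L,\theta}^\dagger)\otimes\id\big)(\Phi),\\
x(\theta)=\Tr[(A\otimes\sigma_x)\rho_\theta],\qquad y(\theta)=\Tr[(A\otimes\sigma_y)\rho_\theta].
\end{gather}
The Hermitian unitary $A\otimes\sigma_x$ fixes $\ket\Phi$, so $A\otimes\sigma_x\ge2\Phi-I$ and $x(\theta)\ge1-2P(\rho_\theta,\Phi)^2$. We have $P(\rho_0,\Phi)\le\eps$ by definition and $P(\rho_\theta,\rho_0)\le\dg$ by monotonicity. Hence
\begin{equation}\label{eq:x}
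x(0)\ge1-2\eps^2,\qquad x(\theta)\ge1-2(\eps+\dg)^2\quad\text{for all }\theta.
\end{equation}

\begin{lemma}\label{lem:qec}
For every encoding channel $\mE$ and every $\theta$,
\begin{gather}
|\chi|\le2\eps\fJ,\label{eq:chi}\\
\Delta H_L\,x(\theta)+y'(\theta)\le\sqrt{\fF}\,\sqrt{1-x(\theta)^2}.\label{eq:speed}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:sym}
Let $\mE$ be isometric with $\dg^2<1/2$, and define $\eta\in[0,1/2)$ by $2\eta(1-\eta)=\dg^2$. Then $\Delta H_L\le\Delta H_S$ and
\begin{equation}
|\Delta H_L-\chi|\le\eta\,(\Delta H_S+\Delta H_L).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Since $g(1-g/2)\le1/2$, we may assume $\dg^2<1/2$. The two lemmas give $\Delta H_L-2\eps\fJ\le\Delta H_L-\chi\le2\eta\,\Delta H_S$. Thus $g\le2\eta<1$, and $\dg^2=2\eta(1-\eta)\ge g(1-g/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We may assume $\eps+\dg=\sin\alpha$ with $0\le\alpha<\pi/4$. Then $x(\theta)\ge\cos2\alpha>0$ by Eq.~\eqref{eq:x}, so Eq.~\eqref{eq:speed} gives
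\[
y'(\theta)\le\sqrt\fF\,\sin2\alpha-\Delta H_L\cos2\alpha\quad\text{for all }\theta\in\mathbb R.
\]
The function $y$ is bounded, so the constant on the right cannot be negative. That is, $\sqrt\fF\,\tan2\alpha\ge\Delta H_L$.
\end{proof}

\subsection*{Local symmetry vs.\ QEC.}

The local trade-offs need only Lemma~\ref{lem:qec} at $\theta=0$.

\begin{theorem}\label{thm:3}
If $\mE$ is isometric, then
\begin{equation}
\eps\ge\frac{\Delta H_L-\dc}{2\fJ}\ge\frac{\Delta H_L-\dl}{2\fJ}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:4}
For every encoding channel $\mE$,
\begin{equation}\label{eq:local}
(1-2\eps^2)\Delta H_L-\dl\le2\eps\sqrt{(1-\eps^2)\fF}.
\end{equation}
In particular, if $\fF>0$ and $r=(\Delta H_L-\dl)/\sqrt{4\fF}\ge0$, then $\eps\ge r-\kappa r^2$ with $\kappa=\Delta H_L/\sqrt\fF$. Thus $\eps\gtrsim r$ for bounded $\kappa$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
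Write $\mE(\cdot)=V(\cdot)V^\dagger$, $G=H_SV-VH_L$ and $C=V^\dagger G=V^\dagger H_SV-H_L$. Two diagonal entries of $C$ differ by $\Delta H_L-\chi$. Hence $\dc=\Delta C\ge\Delta H_L-\chi\ge\Delta H_L-2\eps\fJ$.

For the second inequality we repeat the argument of Ref.~\cite[Proposition~1]{LZlong}. Let $\psi$ be an equal superposition of extreme eigenvectors of $C$. The family $U_{S,\theta}VU_{L,\theta}^\dagger\psi$ has derivative $-iG\psi$ at $\theta=0$, so
\[
\dl^2\ge4\big(\|G\psi\|^2-\braket{\psi|C|\psi}^2\big)\ge4\big(\|C\psi\|^2-\braket{\psi|C|\psi}^2\big)=\dc^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
By monotonicity of $P$ and the definition of $\dl$,
\[
|y(\theta)-y(0)|\le2P(\rho_\theta,\rho_0)\le\dl|\theta|+o(\theta),
\]
so $y'(0)\ge-\dl$. If $\eps^2\le1/2$, insert this and $x(0)\ge1-2\eps^2$ into Eq.~\eqref{eq:speed} to get Eq.~\eqref{eq:local}. If $\eps^2>1/2$, the left side of Eq.~\eqref{eq:local} is negative. Finally, Eq.~\eqref{eq:local} gives $r\le\eps+\kappa\eps^2$, so either $\eps\ge r$ or $\eps\ge r-\kappa r^2$.
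\end{proof}

Ref.~\cite{LZ} states Theorem~\ref{thm:4} as $\eps\gtrsim r$ and does not specify the function $\ell$. Its dependence on $\kappa$ cannot be avoided. To see this, let $L$ be a qubit with $\Delta H_L=1$. Let $\mE$ erase it with probability $p$ and append a spectator qubit in the state $\ket0$. Let $H_S=b\sigma_z$ act on the spectator, and let $\mN$ erase the spectator with probability $1/2$. Then $\eps\le\sqrt p$ and $\dl=\sqrt{1-p}$, while $\fF$ is a positive constant times $b^2$. Sending $b$ and $p$ to zero together keeps $r$ at any chosen positive value while $\eps\to0$.

\subsection*{Optimal constant and code examples.}

The following refinement is not needed for Theorems~\ref{thm:1}--\ref{thm:4}. When $\Delta H_L\ll\Delta H_S$, it doubles the leading term of the lower bound on $\dg$.

\begin{theorem}\label{thm:5}
Let $\mE$ be isometric and put $\tilde g=(\Delta H_L-2\eps\fJ)/(\Delta H_S+\Delta H_L)$. Then $\dg^2\ge4\tilde g(1-2\tilde g)$. In particular, $\dg\gtrsim2\sqrt{\tilde g}$ for $\tilde g\ge0$. The constant $2$ cannot be increased.
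\end{theorem}

The bound is proved in Methods. Optimality follows from an example studied in Ref.~\cite{LZ}, the $[[n=2^t-1,1,3]]$ quantum Reed--Muller code with $t\ge3$~\cite{Steane}. Take $H_L=\sigma_z/2$, $H_S=-\frac12\sum_l\sigma_z^{(l)}$, and the erasure of one random qubit as the noise. The HKS condition holds and $\eps=0$, so $\tilde g=1/(n+1)$.

One codeword is the uniform superposition of the zero string and $n$ strings of weight $(n+1)/2$. The other is its bitwise complement. For the encoding isometry $V$, the matrix $U_{L,\theta}^\dagger V^\dagger U_{S,\theta}V$ is therefore diagonal, with entries $(n+e^{\pm i(n+1)\theta/2})/(n+1)$. Their real parts are at least $(n-1)/(n+1)$, and both entries equal this number at $\theta=2\pi/(n+1)$. Hence
\begin{equation}
\dg^2=\frac{4n}{(n+1)^2},\qquad\text{whereas}\qquad4\tilde g(1-2\tilde g)=\frac{4(n-1)}{(n+1)^2}.
\end{equation}
The ratio of the two tends to $1$ as $n\to\infty$.

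\section*{Discussion}

The four trade-offs of Liu and Zhou rest on two facts. The environment carries an observable that reproduces the mean charge and commutes with every operator on the recovered system. A nearly covariant isometry shifts the charge by a nearly deterministic amount. Theorems~\ref{thm:2}--\ref{thm:4} use only the first fact, and Theorems~\ref{thm:1} and~\ref{thm:5} use both. We claim novelty for the proofs and for Theorem~\ref{thm:5}, not for the other bounds. For instance, at $\dg=0$ the explicit form of Theorem~\ref{thm:2} is exactly Theorem~1 of Ref.~\cite{ZLJ}.

We have not treated the average-case bounds of Ref.~\cite{LZ} or its application to transversal gates. For the latter, a direct and tight angle bound was recently given by Ehara and Haruna~\cite{EH}. Two questions are left open here. One is whether Theorem~\ref{thm:1} holds for non-isometric encodings, since the proof of Lemma~\ref{lem:sym} needs pure codewords. The other, raised in Ref.~\cite{LZ}, is whether one natural inequality contains both Theorems~\ref{thm:1} and~\ref{thm:2}.

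\section*{Methods}

\subsection*{Overlap method.}

\begin{proof}[Proof of Lemma~\ref{lem:qec}]
Let $V$ be a Stinespring isometry of $\mE$. Let $W$ be the isometry $\sum_iK_i\otimes\ket i_E$ followed by a Stinespring isometry of $\mR$. Identity factors are suppressed. Take any $h$ from the HKS condition and let it act on $E$. It commutes with $A$, which acts on $L$, and $W^\dagger hW=H_S$. The operator $D=hW-WH_S$ therefore satisfies
\begin{equation}\label{eq:D}
W^\dagger D=0,\qquad D^\dagger D=W^\dagger h^2W-H_S^2=\sum_{ij}(h^2)_{ij}K_i^\dagger K_j-H_S^2.
\end{equation}
Define the unit vectors
\[
\psi_j=e^{-i(H_S-\lambda_j)\theta}V\ket{j_L}\quad(j=0,1),\qquad u=W\psi_0,\qquad v=AW\psi_1,
\]
and their overlap $w=\braket{u|v}$. The vector $(W\psi_0\otimes\ket0+W\psi_1\otimes\ket1)/\sqrt2$ purifies $\rho_\theta$, and $\sigma_x+i\sigma_y=2\ket0\!\bra1$. Hence $w=x+iy$.

To prove Eq.~\eqref{eq:chi}, set $\theta=0$. Then $\chi=\braket{u|h|u}-\braket{v|h|v}$. The nonzero eigenvalues of $\ket u\!\bra u-\ket v\!\bra v$ are $\pm\sqrt{1-|w|^2}$, so $|\chi|\le\Delta h\sqrt{1-|w|^2}$. By Eq.~\eqref{eq:x}, $1-|w|^2\le1-x(0)^2\le2(1-x(0))\le4\eps^2$. Now minimize over $h$.

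To prove Eq.~\eqref{eq:speed}, differentiate in $\theta$ and use $WH_S=hW-D$:
\[
u'=-i(h-\lambda_0)u+ia,\qquad v'=-i(h-\lambda_1)v+ib,\qquad\text{where }a=D\psi_0,\quad b=AD\psi_1.
\]
In $w'=\braket{u'|v}+\braket{u|v'}$ the terms containing $h$ cancel, which leaves
\begin{equation}
w'+i\,\Delta H_L\,w=i\big(\braket{u|b}-\braket{a|v}\big).
\end{equation}
Since $W^\dagger D=0$, we have $a\perp u$ and $b\perp v$. The component of $v$ orthogonal to $u$ has norm $\sqrt{1-|w|^2}$, and so does the component of $u$ orthogonal to $v$. By Cauchy--Schwarz,
\[
|w'+i\,\Delta H_L\,w|\le2\|D\|\sqrt{1-|w|^2}\le2\|D\|\sqrt{1-x^2}.
\]
The imaginary part of $w'+i\,\Delta H_L\,w$ is $y'+\Delta H_L\,x$, and $\min_h2\|D\|=\sqrt\fF$ by Eq.~\eqref{eq:D}.
\end{proof}

\subsection*{Charge distribution method.}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Write $\mE(\cdot)=V(\cdot)V^\dagger$. Let the random variable $M_j$ be the outcome of measuring $H_S-\lambda_j$ on $V\ket{j_L}$, so that $\Ex M_1-\Ex M_0=\Delta H_L-\chi$. For $s\in[0,1]$, let $M$ and $M'$ be independent samples from the mixture of $M_0$ and $M_1$ with weights $1-s$ and $s$.

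On the input $\sqrt{1-s}\ket{0_L}\ket0+\sqrt s\ket{1_L}\ket1$, the channels $\mE\circ\mU_{L,\theta}$ and $\mU_{S,\theta}\circ\mE$ have pure outputs with overlap $\Ex e^{-i\theta M}$. Therefore
\begin{equation}\label{eq:cos}
\Ex\big[1-\cos\theta(M-M')\big]=1-|\Ex e^{-i\theta M}|^2\le\dg^2\quad\text{for all }\theta.
\end{equation}
Averaging over $\theta\in[0,T]$ and letting $T\to\infty$ gives $\Pr(M\ne M')\le\dg^2$.

Fix a set $B\subseteq\mathbb R$ and put $p(s)=\Pr(M\in B)$. If exactly one of $M,M'$ lies in $B$, then they differ. So $2p(1-p)\le\dg^2$, which means that $p(s)$ avoids the interval $(\eta,1-\eta)$. Since $p$ is continuous in $s$, we obtain a zero--one law:
\begin{equation}\label{eq:01}
\Pr(M_0\in B)\text{ and }\Pr(M_1\in B)\text{ are both at most }\eta\text{ or both at least }1-\eta.
\end{equation}

The variables $M_0$ and $M_1$ take values in two intervals of length $\Delta H_S$ that are offset by $\Delta H_L$. By Eq.~\eqref{eq:01} these intervals intersect, so $\Delta H_L\le\Delta H_S$. Their union has length $\Delta H_S+\Delta H_L$. Integrating over it and using Eq.~\eqref{eq:01} once more,
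\[
|\Ex M_1-\Ex M_0|=\Big|\int\big(\Pr(M_0\le t)-\Pr(M_1\le t)\big)\,dt\Big|\le\eta\,(\Delta H_S+\Delta H_L).\qedhere
\]
\end{proof}

For the optimal constant we replace the uniform average over $\theta$ by the Fourier weights of a triangle wave. This device is classical in proofs of Bernstein's inequality~\cite{Boas}.

\begin{proof}[Proof of the bound in Theorem~\ref{thm:5}]
Since $4\tilde g(1-2\tilde g)\le1/2$, we may assume $\dg^2<1/2$ and keep the notation above. At $s=0$ we have $\Pr(M=M')>1/2$, so $M_0$ takes some value $\nu$ with probability above $1/2$. By Eq.~\eqref{eq:01}, $\Pr(M_j=\nu)\ge1-\eta$ for both $j$. Take $s=j$ in Eq.~\eqref{eq:cos} and keep only the outcomes with $M=\nu$ or $M'=\nu$. This gives
\[
\Ex\big[1-\cos\theta(M_j-\nu)\big]\le\frac{\dg^2}{2(1-\eta)}=\eta\quad\text{for all }\theta.
\]
For $c>0$, the triangle wave has the Fourier series
\[
\operatorname{dist}(z,2c\mathbb Z)=\frac c2\sum_{k=1,3,5,\dots}\frac{8}{\pi^2k^2}\Big(1-\cos\frac{\pi kz}{c}\Big),
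\]
whose weights $8/(\pi^2k^2)$ sum to $1$. It is at least $z$ whenever $z\le c$. So if $Y=\pm(M_j-\nu)$ never exceeds $c$, then $\Ex Y\le c\eta/2$. This is also true, trivially, for $c=0$.

Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $H_S$. Apply the last bound to $M_1-\nu$ with $c=\mu_+-\lambda_1-\nu$, and to $\nu-M_0$ with $c=\nu-\mu_-+\lambda_0$. Both values of $c$ are nonnegative, because $\nu$ is a value of both variables, and they sum to $\Delta H_S+\Delta H_L$. Hence
\[
\Delta H_L-\chi=\Ex(M_1-\nu)+\Ex(\nu-M_0)\le\frac\eta2\,(\Delta H_S+\Delta H_L).
\]
With Eq.~\eqref{eq:chi} this gives $2\tilde g\le\eta<1/2$, so $\dg^2=2\eta(1-\eta)\ge4\tilde g(1-2\tilde g)$.
\end{proof}

\end{document}
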